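# Choosing the Noise: Worst-Case Limits of OOD Detection in the Latent Space of Exact Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous normalising flow yields an out-of-distribution (OOD) detector: map the input to noise and test whether the noise looks Gaussian. We show that in high dimension no test statistic has a power guarantee that survives exponentially small changes to the data distribution, even when flow matching is solved exactly. Take any bounded distribution in $\mathbb R^D$, smoothed by sufficiently weak Gaussian noise, and up to $e^{\kappa D}$ bounded OOD points that are separated from its support and from each other. Here $\kappa>0$ depends only on the relative separation. Draw an independent Gaussian vector for each point. With high probability, some perturbation of size $e^{-\kappa D}$ in total variation makes the exact flow send every point to precisely its vector. The points stay away from the perturbed support, and the likelihood still detects them. For supports of small metric entropy and sufficiently weak smoothing, we find the sharp threshold. Perturbations of size $e^{-(1/2-\delta)D}$ defeat any fixed noise test, whereas one test withstands all perturbations of size $e^{-(1/2+\delta)D}$.

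## 1 Introduction

Likelihoods from deep generative models often rank OOD inputs above in-distribution (ID) inputs [2]. Bomatter, Geary and Gouk [1] therefore proposed to examine the noise $Z=\phi^{-1}(X)$ produced by a flow matching model [3]. Their method, Signal in the Noise (SITN), tests the coordinates of $Z$ for normality and autocorrelation. It controls the false positive rate and performs well on benchmarks.

The argument for its power is that the flow is a mass-preserving diffeomorphism, so that only ID data can produce Gaussian noise. This argument does not say whether a given statistic can see the difference. The Type II analysis in [1] concerns noise with law $\mathcal N(0,a^2I)$, and the authors suggest other statistics and better models as ways to improve the method.

We ask how far these improvements can go. We give the detector the exact minimiser of the population flow matching loss and allow any statistic of the noise. We also require the OOD points to be far from the support, which makes the detection problem easy in data space. Even then, the noise assigned to these points can be dictated by an exponentially small part of the data distribution.

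Our contributions, for bounded data, weak smoothing and large $D$, are the following.

- For every data distribution and every separated OOD set of size at most $e^{\kappa D}$, we construct a perturbation of size $e^{-\kappa D}$ under which the exact flow assigns prescribed typical noise to all the OOD points (Theorem 4.1).
- For supports of small metric entropy, we show that the critical size of such a perturbation is $e^{-D/2}$, to leading order in the exponent (Theorem 4.2).
- We deduce that SITN can have AUROC exponentially close to 0 while the likelihood of the same perfect model has AUROC exponentially close to 1. One perturbation also defeats a whole class of noise tests, provided its VC dimension is small compared with the size of the OOD set (Corollary 4.3).

## 2 Related Work

**Limits of OOD detection.** The closest work is by Zhang, Goldstein and Ranganath [4]. They show that every statistic is powerless against some alternative that overlaps the data distribution. For disjoint supports, they show that a misestimated model can break the likelihood test by misplacing very little mass. The idea of hiding a failure in negligible mass is theirs. In our results the model is exact, the OOD points are fixed in advance and remain outside the support, and the likelihood succeeds. Le Lan and Dinh [5] defeat perfect density models by changing the representation. We keep both the representation and the training objective fixed.

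**Tests in noise space.** Jiang, Sun and Yu [6] apply goodness-of-fit tests to batches of latents, and SITN [1] treats single samples. Kamoi and Kobayashi [7] observe that a flow from bimodal data to a unimodal prior may send OOD inputs to the typical set. Heng, Thiery and Soh [8] find empirically that diffusion models can map other datasets to nearly Gaussian noise. These works give no lower bound that covers all statistics.

**Geometry of exact flows.** The exact flow is the Kim–Milman map [9]. The covariance identity behind our Lemma A.1 is standard in its study; see, for example, [10]. Chewi, Pooladian and Zhang [11] prove its stability in relative Fisher information for regular targets. Wan et al. [12] describe the attraction of trajectories to convex hulls and clusters, and Pierret et al. [13] study the cells induced by discrete targets. Ashiq et al. [14] show that a trajectory can stall between two modes. Our construction chains such balanced pairs together, in a manner reminiscent of the flow along Voronoi faces studied by Giesen and John [15].

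**Backdoors.** Attacks on diffusion and flow models can tie a chosen noise input to a chosen image by controlling the training procedure [16, 17]. We change only the data distribution.

## 3 Methods

### 3.1 Detection with an Exact Flow

We use the per-coordinate inner product $\langle u,v\rangle=\frac1D\sum_i u_iv_i$ and its norm $\|\cdot\|$. All balls and distances refer to this norm. Images in $[-1,1]^D$ lie in the unit ball, and a sample from $P_0=\mathcal N(0,I)$ has norm close to 1.

Let $\nu$ be a probability measure whose support $\Omega$ lies in the unit ball. The ID distribution is $P_\nu=\nu*\mathcal N(0,\sigma^2I)$, with $0<\sigma\le1$. As in [1], the interpolant is $X_t=(1-t)Z+tX$, with $Z\sim P_0$ and $X\sim P_\nu$ independent. We write $\phi_\nu$ for the flow of the optimal field $\mathbb E[X-Z\mid X_t]$. It is a diffeomorphism that pushes $P_0$ to $P_\nu$. We use the same notation for any compactly supported measure.

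A *noise test* is a measurable map $h:\mathbb R^D\to\{0,1\}$. It flags $x$ when $h(\phi^{-1}(x))=1$. Under every exact model, its false positive rate is $P_0(h=1)$.

### 3.2 Steering the Noise

A *$\Delta$-separated OOD set* consists of points $x_1,\dots,x_N$ in the unit ball, at distance at least $\Delta$ from $\Omega$ and from each other. We take $P_{\rm OOD}$ to be uniform on these points.

Let $\mathcal M(\varepsilon,d)$ be the set of compactly supported probability measures $\nu'$ such that
$$\mathrm{TV}(\nu,\nu')\le\varepsilon\qquad\text{and}\qquad \operatorname{dist}(x_j,\operatorname{supp}\nu')\ge d\quad\text{for all }j.$$
Distinguishing $P_{\nu'}$ from $P_\nu$ requires at least of order $1/\varepsilon$ training samples.

**Definition 3.1.** The OOD set is *$(\varepsilon,d,\kappa)$-steerable* if the following holds. Whenever $Z_1,\dots,Z_N$ are independent, each with law at most $e^{\kappa D}P_0$, there is an event of probability at least $1-e^{-\kappa D}$ on which some $\nu'\in\mathcal M(\varepsilon,d)$ satisfies
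$$\phi_{\nu'}^{-1}(x_j)=Z_j\qquad\text{for all }j.$$

Thus the $Z_j$ may be Gaussian, or Gaussian conditioned on any event of probability at least $e^{-\kappa D}$.

### 3.3 Outline of the Construction

For each $x_j$ we add a *funnel*: finitely many pairs of atoms, placed symmetrically about the line through $x_j$ in a direction $y_j\approx Z_j$. Despite its tiny mass, the outermost pair captures the trajectory, because it is aligned with the noise. The sideways pulls of each pair cancel. The trajectory therefore stays on the line and is handed from pair to pair until it reaches $x_j$.

This balance is unstable during generation, but errors do not grow when the flow is run from data to noise. We estimate them in that direction and remove what remains with Brouwer's fixed point theorem.

## 4 Results

### 4.1 Arbitrary Data Distributions

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $\Delta\in(0,1]$, $\kappa=c\Delta^2$, $0<\sigma\le\Delta/1200$ and $D\ge D_0(\Delta,\sigma)$. For every $\nu$ on the unit ball, every $\Delta$-separated OOD set with $N\le e^{\kappa D}$ is $(e^{-\kappa D},\Delta/400,\kappa)$-steerable.

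The condition on $\sigma$ is necessary up to a constant. Indeed, $\phi_{\nu'}^{-1}$ is $\sigma^{-1}$-Lipschitz by Lemma A.1, while independent Gaussian vectors are about $\sqrt2$ apart. The linear dependence of the exponent on $D$ is also optimal, for every $\nu$ (Remark E.2).

### 4.2 The Sharp Threshold

The next theorem assumes that $\Omega$ has small metric entropy. The assumption covers sets of $e^{o(D)}$ points and subsets of subspaces of dimension $o(D)$.

**Theorem 4.2.** Let $\Delta\in(0,1]$ and $\delta\in(0,1/4]$. There is $\sigma_0\in(0,\Delta/2]$ such that, for every $\sigma\in(0,\sigma_0]$, there are $\kappa>0$ and $D_0$ with the following property. Suppose that $D\ge D_0$ and that $\Omega$ can be covered by $e^{\kappa D}$ balls of radius $\kappa$.

(a) Every $\Delta$-separated OOD set with $N\le e^{\kappa D}$ is $\big(e^{-(1/2-\delta)D},(1-\delta)\Delta,\kappa\big)$-steerable.

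(b) There is a noise test $h$, depending only on $\nu$, $\sigma$ and $\delta$, whose false positive rate is at most $2e^{-\kappa D}$. It satisfies $h(\phi_{\nu'}^{-1}(x))=1$ for every $x$ with $\operatorname{dist}(x,\Omega)\ge2\sigma$ and every compactly supported $\nu'$ with $\mathrm{TV}(\nu,\nu')\le e^{-(1/2+\delta)D}$.

In (a), the OOD points retain almost all of the assumed separation $\Delta$ from the support.

### 4.3 Consequences for Detection

**Corollary 4.3.** Suppose that the OOD set is $(\varepsilon,d,\kappa)$-steerable and that $e^{-\kappa D}<1/2$.

(a) Every noise test with false positive rate at most $1-e^{-\kappa D}$ has power zero under some $\nu'\in\mathcal M(\varepsilon,d)$.

(b) Let $S$ be a score on noise space whose law under $P_0$ has no atoms. Its AUROC is at most $e^{-\kappa D}$ under one member of $\mathcal M(\varepsilon,d)$ and at least $1-e^{-\kappa D}$ under another.

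(c) Let $\mathcal H$ be a countable class of noise tests with VC dimension $V\ge1$. Under a single $\nu'\in\mathcal M(\varepsilon,d)$, every $h\in\mathcal H$ has power within $C\sqrt{V/N}$ of its false positive rate. Here $C$ is an absolute constant.

(d) If $d^2/\sigma^2\ge2+\log(9/\sigma^2)$, the negative log-likelihood has AUROC at least $1-\varepsilon-2e^{-D/2}$ under every $\nu'\in\mathcal M(\varepsilon,d)$.

Part (b) applies to SITN with its exact null CDFs. Calibration noise cannot reveal the perturbation, since it has law $P_0$ under every $\nu'$.

Part (c) allows the test to be selected from $\mathcal H$ with full knowledge of $\nu'$ and the OOD set. Some limit on capacity is then needed, because an unrestricted test could apply $\phi_{\nu'}$ and work in data space.

In the setting of Theorem 4.2, fix any level $\alpha\in(0,1)$. For large $D$, the best worst-case power of a level-$\alpha$ noise test over $\mathcal M(\varepsilon,(1-\delta)\Delta)$ is 0 at $\varepsilon=e^{-(1/2-\delta)D}$ and 1 at $\varepsilon=e^{-(1/2+\delta)D}$.

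## 5 Discussion and Conclusions

Invertibility, mass preservation, exact training and separation from the support do not together guarantee that OOD noise looks atypical. A Type II guarantee needs a further assumption, for instance about how a trained network extrapolates. An assumption on the data would have to exclude perturbations that no subexponential training set can reveal. Corollary 4.3(d) also shows that the divergence term, which SITN discards, can carry the signal that noise tests miss.

Our results are worst-case and asymptotic, and the constants are too weak for benchmark dimensions. The perturbation depends on the OOD set and on the target noise. In Theorem 4.2(a), some added atoms lie outside the unit ball, though within a radius independent of $D$. We do not determine the sharp exponent for supports of large entropy. Nothing here contradicts the experiments in [1], and it remains open which properties of trained networks explain their success.

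## A The Exact Flow

Put $T=1/\sigma$ and
$$K(\tau,Y,a)=e^{-D\|Y-\tau a\|^2/2},\qquad m_\nu(\tau,Y)=\frac{\int aK(\tau,Y,a)\,\nu(da)}{\int K(\tau,Y,a)\,\nu(da)}.$$
We call the probability measure proportional to $K\,d\nu$ the *posterior*. For every compactly supported $\nu$,
$$\phi_\nu(z)=\sigma Y(T),\qquad\text{where}\quad \dot Y=m_\nu(\tau,Y),\quad Y(0)=z.\tag{1}$$

To see this, write $X_t=tA+\beta_tZ'$, with $A\sim\nu$ and $Z'\sim P_0$ independent and $\beta_t^2=(1-t)^2+\sigma^2t^2$. The optimal field at $x$ is $m+(\dot\beta_t/\beta_t)(x-tm)$, where $m=\mathbb E[A\mid X_t=x]$. Substituting $Y=x/\beta_t$ and $\tau=t/\beta_t$ gives (1).

**Lemma A.1.** If $Y$ solves the ODE in (1) and $\tilde Y$ is continuous and piecewise $C^1$, then
$$\|Y(0)-\tilde Y(0)\|\le\|Y(T)-\tilde Y(T)\|+\int_0^T\|m_\nu(\tau,\tilde Y)-\dot{\tilde Y}\|\,d\tau.$$

*Proof.* The Jacobian of $m_\nu$ in $Y$ is $\tau$ times the posterior covariance matrix, so it is positive semidefinite. Hence $\langle Y-\tilde Y,m_\nu(\tau,Y)-m_\nu(\tau,\tilde Y)\rangle\ge0$. It follows that $\frac d{d\tau}\|Y-\tilde Y\|\ge-\|m_\nu(\tau,\tilde Y)-\dot{\tilde Y}\|$ almost everywhere. Integrate over $[0,T]$. ∎

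## B Funnels

Fix $\eta\le1/100$ and $\kappa\le\eta^2/100$. Let $N\le e^{\kappa D}$, and let the $Z_j$ be as in Definition 3.1. Write $B_j$ for the closed ball of radius $\eta$ about $Z_j$. Throughout, $D$ is large. The notation $o(1)$ refers to $D\to\infty$ with the scalar parameters fixed, uniformly in everything else.

**Lemma B.1.** With probability at least $1-4e^{-8\kappa D}$, there is a continuous map $u$ on $\bigcup_jB_j$ with $u(y)\perp y$ and $\|u(y)\|=\|y\|$ that has the following property. For all $y_j\in B_j$ and $y_k\in B_k$ with $j\ne k$,
$$\big|\|y_j\|-1\big|\le2\eta,\qquad|\langle y_j,x_k-x_j\rangle|\le3\eta,$$
$$|\langle y_j,y_k\rangle|,\quad|\langle y_j,u(y_k)\rangle|,\quad|\langle u(y_k),x_k-x_j\rangle|\ \le\ 11\eta.$$

*Proof.* For $Z\sim P_0$ and fixed $\|v\|\le2$, the standard chi-squared and Gaussian tail bounds give
$$P\big(|\|Z\|-1|>\eta\big),\quad P\big(|\langle Z,v\rangle|>\eta\big)\ \le\ 2e^{-D\eta^2/8}.\tag{2}$$
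We require $|\|Z_j\|-1|$, $|\langle Z_j,x_k-x_j\rangle|$ and $|\langle Z_j,Z_k\rangle|$ to be at most $\eta$ for all $j\neq k$. For the last quantity, we apply (2) conditionally on $Z_k$ when $\|Z_k\|\le2$. There are at most $2N^2$ events, each involving at most two of the vectors. The failure probability is therefore at most $4N^2e^{2\kappa D}e^{-D\eta^2/8}\le4e^{-8\kappa D}$.

The second bound in (2) also holds for a uniformly random unit vector. By a union bound, some unit vector $e$ has $|\langle e,Z_j\rangle|\le\eta$ and $|\langle e,x_k-x_j\rangle|\le\eta$ for all $j,k$. Let $u(y)$ be the component of $e$ orthogonal to $y$, rescaled to length $\|y\|$. Since $|\langle e,y\rangle|\le2\eta$ and $|\|y\|-1|\le2\eta$, we have $\|u(y)-e\|\le5\eta$. The stated bounds follow by Cauchy–Schwarz. ∎

A *profile* consists of times $0\le\tau_0<\dots<\tau_{n+1}=T$, slopes $b_1>\dots>b_n>0>b_{n+1}$, and numbers $q_i>b_i^2$, all independent of $D$. Let $\xi$ be the continuous function that equals 1 on $[0,\tau_0]$ and has slope $b_i$ on $[\tau_{i-1},\tau_i]$. We require that $\xi(T)=0$, that $s(\tau)=\xi(\tau)/\tau$ be strictly decreasing, and that
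$$q_i-q_{i+1}=2s_i(b_i-b_{i+1})\quad\text{for }1\le i\le n,\qquad\text{where }s_i=s(\tau_i).\tag{3}$$

Fix a profile and a constant $\ell>0$, and put $r_i=(q_i-b_i^2)^{1/2}$. For $y=(y_j)\in\prod_jB_j$, the $j$-th *funnel* has the atoms
$$x_j+b_iy_j\pm r_iu(y_j),\qquad1\le i\le n+1,$$
each with weight $e^{-D\ell\|y_j\|^2}$. Pair $i$ is at distance $\sqrt{q_i}\,\|y_j\|$ from $x_j$.

Add all the funnels to $\nu$ and normalise to obtain $\nu_y$. Then $\mathrm{TV}(\nu,\nu_y)$ is at most the total added weight. The support of $\nu_y$ has diameter at most a constant $R$ that depends only on the profile.

The planned trajectory for $x_j$ and its residual are
$$\tilde Y_j(\tau)=\tau x_j+\xi(\tau)y_j,\qquad \mathrm{res}_j(\tau)=\|m_{\nu_y}(\tau,\tilde Y_j)-\dot{\tilde Y}_j\|.$$
At $(\tau,\tilde Y_j(\tau))$, the posterior is proportional to the prior weight times $e^{DE(a)}$, where
$$E(a)=\tau\xi\langle y_j,a-x_j\rangle-\tfrac12\tau^2\|a-x_j\|^2.$$
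The *mass* of a component is the integral of $e^{DE}$ against its weights before normalisation. Let $W$ be the mass of funnel $j$. Let $U$ be the mass of the *foreign* points, meaning $\nu$ and the other funnels. Finally, put
$$g_i=sb_i-q_i/2,\qquad G=\tau^2\max_ig_i.$$

**Lemma B.2.** On the event of Lemma B.1, the following hold.

(i) The largest of $g_1,\dots,g_{n+1}$ is $g_1$ on $(0,\tau_1)$ and $g_i$ on $(\tau_{i-1},\tau_i)$. Moreover,
$$e^{D\|y_j\|^2(G-\ell)}\le W\le2(n+1)e^{D\|y_j\|^2(G-\ell)}.$$

(ii) For every interval $I\subset[\tau_0,T]$, we have $\int_I\mathrm{res}_j\le R\int_IU/W+o(1)$.

(iii) If $\int_0^T\mathrm{res}_j\le\eta$ for all $y$ and $j$, then some $y$ satisfies $\phi_{\nu_y}^{-1}(x_j)=Z_j$ for all $j$.

*Proof.* Both atoms of pair $i$ have $E=\|y_j\|^2\tau^2g_i$. By (3), $g_i-g_{i+1}=(b_i-b_{i+1})(s-s_i)$. Since $s$ is strictly decreasing, this proves (i), with a unique maximiser on each open interval.

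By symmetry, the posterior conditioned on funnel $j$ has mean $x_j+\bar by_j$ for a scalar $\bar b$. On $(\tau_{i-1},\tau_i)$ the planned velocity is $x_j+b_iy_j$, and
$$|\bar b-b_i|\le\sum_{i'\ne i}|b_{i'}-b_i|\,e^{-D\tau^2(g_i-g_{i'})/2}.$$
The integral of this bound is $o(1)$ by dominated convergence. The full posterior mean differs from the conditional mean by at most $RU/W$. This proves (ii).

For (iii), note that $\tilde Y_j(0)=y_j$ and $\tilde Y_j(T)=Tx_j$. Lemma A.1 gives $\|\phi_{\nu_y}^{-1}(x_j)-y_j\|\le\eta$. Hence
$$y\mapsto\big(Z_j+y_j-\phi_{\nu_y}^{-1}(x_j)\big)_{j\le N}$$
maps $\prod_jB_j$ into itself. It is continuous, by continuous dependence of ODE solutions on parameters. Brouwer's theorem gives a fixed point, which is the required $y$. ∎

## C Proof of Theorem 4.1

**Parameters.** Set
$$\rho=\Delta/400,\qquad\eta=\rho/40,\qquad\theta=\eta/6,\qquad\ell=\rho\theta/4,\qquad\kappa=\eta^2/100.$$
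Then $\ell>160\kappa$ and $T\ge3/\rho$. Take $n=1$, $\tau_0=0$, $\tau_1=1/\rho$, and
$$b_1=\rho,\qquad b_2=-\frac2{T-\tau_1}\in[-\rho,0),\qquad q_2=2\rho^2,\qquad q_1=q_2+4\rho(\rho-b_2)\le10\rho^2.$$
This is a profile with $s_1=2\rho$.

The atoms of funnel $j$ are at distance between $\rho$ and $4\rho$ from $x_j$, so foreign points are at distance at least $\Delta/2$. The added weight is at most $4Ne^{-D\ell/2}\le e^{-\kappa D}$. Thus $\nu_y\in\mathcal M(e^{-\kappa D},\rho)$ for every $y$.

**One further event.** Let $\tau_*=20/\Delta=1/(20\rho)$. For $\tau\le\tau_*$, define
$$\Lambda_j(\tau)=\xi^De^{D\|Z_j\|^2/2}\int e^{-D\|\xi Z_j-\tau(a-x_j)\|^2/2}\,\nu(da).$$
A change of variables shows that $\Lambda_j(\tau)$ has mean 1 when $Z_j\sim P_0$. By Markov's inequality,
$$\int_0^{\tau_*}\Lambda_j\,d\tau\le e^{D\ell/2}\quad\text{for all }j,\tag{4}$$
except with probability at most $\tau_*e^{(2\kappa-\ell/2)D}$. Hence (4) and Lemma B.1 hold together with probability at least $1-e^{-\kappa D}$. We now bound the residual on this event.

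**Times $\tau\le\theta$.** The support and the planned velocity lie in the ball of radius $1.01$. The residual is at most 3, so this interval contributes at most $\eta/2$.

**Times $\theta\le\tau\le\tau_*$.** Put $v=\rho\tau\le1/20$, so that $\xi=1+v$. We have $G\ge v-4v^2\ge0.8v$ and $\ell\le v/4$. Therefore $W\ge e^{0.5Dv}$.

By Lemma B.1, an atom of another funnel satisfies
$$\langle y_j,a-x_j\rangle\le3\eta+11\eta(|b_i|+r_i)\le4\eta,$$
so $E(a)\le0.2v$.

For $a\in\Omega$, replacing $y_j$ by $Z_j$ changes $E(a)$ by at most $2\tau\xi\eta\le0.1v$. After this replacement, the mass of $\nu$ is exactly
$$\Lambda_j\exp\Big(D\Big[\tfrac12(\xi^2-1)\|Z_j\|^2-\log\xi\Big]\Big).$$
The bracket is at most $(v+v^2/2)(1+3\eta)-(v-v^2/2)\le0.1v$.

Consequently $U\le(1+\Lambda_j)e^{0.2Dv}$ and $U/W\le(1+\Lambda_j)e^{-D\ell}$. By (4) and Lemma B.2(ii), this interval contributes $o(1)$.

**Times $\tau\ge\tau_*$.** Here $s\le21\rho$, so $s\|y_j\|\le\Delta/8$. A foreign point at distance $d_a\ge\Delta/2$ from $x_j$ has
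$$E(a)\le\tau^2(\Delta d_a/8-d_a^2/2)\le-\tau^2\Delta^2/16.$$
Also $G\ge-5\rho^2\tau^2$ and $\tau^2\Delta^2\ge400$. Thus
$$U/W\le2\exp\big(D[2\ell+6\rho^2\tau^2-\tau^2\Delta^2/16]\big)\le2e^{-D},$$
and this interval contributes $o(1)$.

In total, $\int_0^T\mathrm{res}_j\le\eta/2+o(1)$. Lemma B.2(iii) completes the proof. ∎

## D Proof of Theorem 4.2(a)

**Parameters.** Set $\ell=(1-\delta)/2$, and define $\lambda$ by $\ell=2/(\lambda+1)^2$, so that $1<\lambda<4/3$. We take $\eta$ sufficiently small in terms of $\Delta$ and $\delta$, and any $\kappa\le\eta^2/100$. Constants in $O(\cdot)$ depend only on $\Delta$ and $\delta$.

Let $\tau_0=\eta/4$ and $s_i=\lambda^{-i}/\tau_0$. Let $n$ be the first index with $s_n^2\le\delta\Delta^2/20$. For $1\le i\le n$, put
$$b_i=\frac{2s_i}{\lambda+1}<s_i,\qquad q_i=\lambda b_i^2+(1-\delta)\Delta^2.$$
These values satisfy (3) for $i<n$.

Starting at $\tau_{i-1}$, let $\xi$ have slope $b_i$ until $s$ reaches $s_i$, and call that time $\tau_i$. This time is finite, because $(s-b_i)\tau$ is a positive constant on the piece. In particular, $\xi(\tau_1)=(\lambda+2)/\lambda>2$.

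Set $\sigma_0=\min\{1/(2\tau_n),\Delta/2\}$. For $\sigma\le\sigma_0$, the final slope $b_{n+1}=-\xi(\tau_n)/(T-\tau_n)$ lies in $[-s_n,0)$. Defining $q_{n+1}$ by (3) gives
$$q_{n+1}=(1-\delta)\Delta^2-b_n^2-2s_n|b_{n+1}|\ge(1-1.15\delta)\Delta^2>b_{n+1}^2.$$
So this is a profile.

For small $\eta$, every atom of funnel $j$ is at distance at least $(1-\delta)\Delta$ from $x_j$. The added weight is at most
$$2(n+1)Ne^{-D\ell(1-2\eta)^2}\le e^{-(1/2-\delta)D}.$$

**Foreign points.** Choose a $2\kappa$-net in $\Omega$ with at most $e^{\kappa D}$ points. By (2), $|\langle Z_j,a-x_j\rangle|\le\eta$ for all $j$ and all net points $a$, except with probability at most $2e^{-8\kappa D}$. We work on this event and that of Lemma B.1, which together have probability at least $1-e^{-\kappa D}$. Then
$$|\langle y_j,a-x_j\rangle|\le4\eta\qquad\text{for all }a\in\Omega.\tag{5}$$

Write $d_a=\|a-x_j\|$. An atom of funnel $k\neq j$ is $a=x_k+w$, where $\|w\|\ge3\Delta/4$ and $|b_i|+r_i\le1.45\|w\|$. Lemma B.1 bounds both $|\langle w,x_k-x_j\rangle|$ and $|\langle w,y_j\rangle|$ by $16\eta\|w\|$. Hence
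$$d_a^2\ge\Delta^2+\|w\|^2/2,\qquad|\langle y_j,a-x_j\rangle|\le3\eta+16\eta\|w\|.$$

Every foreign point therefore has $d_a\ge\Delta$ and $|\langle y_j,a-x_j\rangle|\le\zeta d_a$, where $\zeta=30\eta/\Delta$. In particular, $\nu_y\in\mathcal M(e^{-(1/2-\delta)D},(1-\delta)\Delta)$.

Put $\omega=\zeta^2/\delta=O(\eta^2)$. Since $\tau\xi\zeta d_a\le\omega\xi^2+\delta\tau^2d_a^2/4$, every foreign point satisfies
$$E(a)\le\omega\xi^2-\tfrac12(1-\delta/2)\Delta^2\tau^2.\tag{6}$$
The total weight of the foreign points is at most 2.

**The exponent of the funnel.** Let $f(\beta)=\beta-\lambda\beta^2/2$. This concave function equals $\ell$ at both
$$\beta_-=\frac2{\lambda(\lambda+1)}=\tau_0b_1\qquad\text{and}\qquad\beta_+=\frac2{\lambda+1}.$$
On $[\tau_{i-1},\tau_i]$ with $i\le n$, we have $b_i/s\in[\beta_-,\beta_+]$. Thus
$$G=\xi^2f(b_i/s)-\tfrac12(1-\delta)\Delta^2\tau^2\ge\ell\xi^2-\tfrac12(1-\delta)\Delta^2\tau^2.\tag{7}$$
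For $\tau\le\tau_0$, concavity gives
$$G\le f(\tau b_1)\le\ell-\gamma b_1(\tau_0-\tau),\qquad\text{where }\gamma=f'(\beta_-)=\frac{\lambda-1}{\lambda+1}.\tag{8}$$

Define $\tau_-=\tau_0-4\eta^2/(\gamma b_1)$ and $\tau_+=\tau_0+4\omega/b_1$. For small $\eta$, we have $0<\tau_-<\tau_+<\tau_1$. We bound the residual on four intervals.

**Before capture: $\tau\le\tau_-$.** By (5), the mass of $\nu$ is at least $e^{-D(4\eta\tau_0+2\tau_0^2)}\ge e^{-2D\eta^2}$. By (8), $W\le2(n+1)e^{-3D\eta^2}$. By (6), the other funnels have mass at most
$$2(n+1)Ne^{-D\ell(1-2\eta)^2+D\omega}\le e^{-D/4}.$$
The posterior therefore gives probability $1-o(1)$ to $\Omega$. The planned velocity is $x_j$, so the residual is at most $2+o(1)$. This interval contributes at most $\eta/2+o(1)$.

**During capture: $\tau_-\le\tau\le\tau_+$.** Since $b_1=4\beta_-/\eta$ is large, the support and the planned velocity lie in the ball of radius $2b_1$. The contribution is at most $4b_1(\tau_+-\tau_-)=O(\eta^2)$.

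**Along the funnel: $\tau_+\le\tau\le\tau_n$.** For small $\eta$, we have $\|y_j\|^2(1-\delta)\le1-\delta/2$ and $\|y_j\|^2\ell-\omega\ge1/4$. Also $\xi\ge1+4\omega$. By (6) and (7),
$$U/W\le2e^{D[\omega\xi^2-\|y_j\|^2\ell(\xi^2-1)]}\le2e^{D[\omega-(\xi^2-1)/4]}\le2e^{-D\omega}.$$
This interval contributes $o(1)$.

**The last pair: $\tau\ge\tau_n$.** Here $G\ge-\tau^2q_n/2$. Since $q_n\le(1-\delta)\Delta^2+s_n^2$, we have $\|y_j\|^2q_n\le(1-0.9\delta)\Delta^2$ for small $\eta$. Moreover, $\omega\xi^2\le\tau^2s_n^2\le\delta\Delta^2\tau^2/20$. Finally, $\tau\ge1/s_n$, so $\delta\Delta^2\tau^2\ge20$. By (6),
$$U/W\le2e^{D[1-0.15\delta\Delta^2\tau^2]}\le2e^{-2D}.$$
This interval contributes $o(1)$.

In total, $\int_0^T\mathrm{res}_j\le\eta/2+O(\eta^2)+o(1)$. This is at most $\eta$ if we first take $\eta$ small and then $D$ large. Lemma B.2(iii) completes the proof. ∎

## E Proof of Theorem 4.2(b)

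Let $Y$ be the trajectory (1) of $\nu$ starting from $z$, and define
$$F_z(\tau)=-\frac1D\log\int K(\tau,Y(\tau),a)\,\nu(da).$$
Write $m=m_\nu(\tau,Y(\tau))$, and let $\mathrm{Var}(\tau)$ be the posterior expectation of $\|a-m\|^2$. Differentiation gives
$$\dot F_z=\mathbb E\langle Y-\tau a,m-a\rangle=\tau\,\mathrm{Var}(\tau)\ge0,\qquad F_z(0)=\|z\|^2/2.\tag{9}$$

**Lemma E.1.** Fix $\chi>0$ and let $D\ge D_0(\sigma,\chi)$. Let $\nu$ be any probability measure on the unit ball, and let $\|z\|\le2$. If $\nu'$ is compactly supported and
$$\varepsilon:=\mathrm{TV}(\nu,\nu')\le e^{-D[3F_z(T)-\|z\|^2+\chi]},$$
then $\|\phi_{\nu'}(z)-\phi_\nu(z)\|\le\sigma e^{-\chi D/2}$.

*Proof.* Let $Y'$ be the trajectory of $\nu'$ starting from $z$. We work up to $T$ or the first time at which $\|Y'-Y\|=1/(4TD)$, whichever is earlier. Until then, $\|Y\|\le T+2$ and $\|Y'\|\le T+3$.

Let $\|w\|\le1/(4TD)$. The $\nu$-posterior at $Y+w$ is obtained from that at $Y$ by tilting with $e^{D\tau\langle w,a\rangle}$. Its relative density is at most $e^{1/2}<2$, so its variance is at most $2\mathrm{Var}(\tau)$. Bounding the operator norm of the covariance by its trace gives
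$$\|m_\nu(\tau,Y')-m_\nu(\tau,Y)\|\le2D\tau\,\mathrm{Var}(\tau)\,\|Y'-Y\|.\tag{10}$$

For $a\in\Omega$, we have $K(\tau,Y',a)\ge e^{-2}K(\tau,Y,a)$. Hence $\int K(\tau,Y',a)\,d\nu\ge M:=e^{-2-DF_z(T)}$. By (9), $\varepsilon\le e^{-D(F_z(T)+\chi)}\le M/2$. Since $0\le K\le1$, the corresponding integral against $\nu'$ is at least $M/2$. At the point $(\tau,Y')$, it follows that
$$\|m_{\nu'}-m_\nu\|=\frac{\big\|\int(a-m_\nu)K\,d(\nu'-\nu)\big\|}{\int K\,d\nu'}\le\frac2M\int(\|a\|+1)K\,d|\nu'-\nu|.\tag{11}$$

For every $a$, the substitution $t=\tau\|a\|$ bounds the time integral of $(\|a\|+1)K$ by
$$T+\int_0^\infty e^{-D(t-T-3)_+^2/2}\,dt\le2T+5.$$
So the time integral of (11) is at most $4(2T+5)\varepsilon/M$. Grönwall's inequality, with (9) and (10), now yields
$$\|Y'-Y\|\le\frac{4(2T+5)\varepsilon}{M}\,e^{D(2F_z(T)-\|z\|^2)}\le4e^2(2T+5)e^{-\chi D}.$$
For large $D$, this is at most $e^{-\chi D/2}<1/(4TD)$. The estimate therefore holds up to time $T$. ∎

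*Proof of Theorem 4.2(b).* Let $h$ accept $z$ exactly when
$$\big|\|z\|^2-1\big|\le\delta/10\qquad\text{and}\qquad F_z(T)\le1/2+\delta/10.$$

For $z\sim P_0$, the endpoint $Y(T)$ has the law of $TA+Z'$, with $A\sim\nu$ and $Z'\sim P_0$ independent. Partition $\Omega$ into at most $e^{\kappa D}$ Borel cells of diameter at most $2\kappa$. Except with probability at most $e^{-\kappa D}$, the cell of $A$ has measure at least $e^{-2\kappa D}$. Restricting the integral to that cell gives
$$F_z(T)\le2\kappa+\tfrac12(\|Z'\|+2\kappa T)^2.$$
This is at most $1/2+\delta/10$ when $\|Z'\|^2\le1+\delta/10$ and $\kappa$ is small in terms of $\delta$ and $\sigma$. For such $\kappa$, the false positive rate is at most $e^{-\kappa D}+4e^{-D\delta^2/800}\le2e^{-\kappa D}$.

Now suppose that $z$ is accepted. Then $\operatorname{dist}(\phi_\nu(z),\Omega)\le\sigma\sqrt{2F_z(T)}\le1.1\sigma$. Also $3F_z(T)-\|z\|^2\le1/2+0.4\delta$, so Lemma E.1 applies with $\chi=\delta/2$. Hence $\operatorname{dist}(\phi_{\nu'}(z),\Omega)<2\sigma$. The noise of any point at distance at least $2\sigma$ is therefore rejected. ∎

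**Remark E.2.** For arbitrary $\nu$ on the unit ball, accept $z$ when $\|z\|\le2$ and $\operatorname{dist}(\phi_\nu(z),\Omega)\le1.5\sigma$. The false positive rate is exponentially small in $D$, and accepted vectors have $F_z(T)\le(2+2T)^2/2\le8T^2$. By Lemma E.1 with $\chi=1$, this test flags every point at distance at least $2\sigma$ from $\Omega$ whenever $\mathrm{TV}(\nu,\nu')\le e^{-25D/\sigma^2}$. Thus the exponent in Theorem 4.1 cannot be made superlinear in $D$.

## F Proof of Corollary 4.3

**(a)** Draw the $Z_j$ from $P_0$ conditioned on the acceptance region, and apply Definition 3.1.

**(b)** Choose $t$ with $P_0(S\le t)=e^{-\kappa D}$, and draw the $Z_j$ from $P_0$ conditioned on $\{S\le t\}$. Under the resulting $\nu'$, every OOD score is at most $t$, while ID noise still has law $P_0$. The AUROC is therefore at most $e^{-\kappa D}$. Conditioning on the upper tail gives the other claim.

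**(c)** Draw the $Z_j$ independently from $P_0$. The VC inequality [18, Theorem 8.3.23] states that
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_jh(Z_j)-P_0(h=1)\Big|\le C_0\sqrt{V/N}$$
for an absolute constant $C_0$. The supremum is thus at most $2C_0\sqrt{V/N}$ with probability at least $1/2$. This event intersects the event in Definition 3.1.

**(d)** The density $p$ of $P_{\nu'}$ satisfies
$$p(x_j)\le p_*:=(2\pi\sigma^2)^{-D/2}e^{-Dd^2/(2\sigma^2)}.$$
The ball of radius 3 has volume at most $(18\pi e)^{D/2}$, and its complement has $P_{\nu'}$-probability at most $\varepsilon+e^{-D/2}$. Therefore
$$P_{\nu'}\big(p(X)\le p_*\big)\le\big(9e\sigma^{-2}e^{-d^2/\sigma^2}\big)^{D/2}+\varepsilon+e^{-D/2}\le\varepsilon+2e^{-D/2}.$$
Outside this event, the ID sample has a higher likelihood than every OOD point. ∎
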